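# Rank Aggregation from Corrupted Multiway Comparisons: The Limits of Loss Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference data is an attractive target for manipulation. Agarwal, Agarwal, Khanna and Patil (2020) showed that on Erdős–Rényi comparison graphs, Bradley–Terry–Luce weights remain identifiable until a quarter of the comparisons at each item are corrupted. We determine how far this limit moves when $k$ items are compared at a time. We work in the multinomial logit model with exact choice probabilities, on a random $k$-uniform hypergraph with $k$ fixed and degree at least a large constant times $\log n$. The threshold becomes $\frac12-2^{-k}$, and a polynomial-time algorithm tolerates every smaller rate.

Our main result is that for $k\ge3$, no loss minimizer reaches this threshold. By a loss minimizer we mean an estimator that minimizes a penalty plus a sum of losses between predicted and reported choice probabilities. The losses may be non-convex and may depend arbitrarily on the unlabeled hypergraph. The best threshold in this class is exactly $1/3$ for $k=3$, exactly $3/8$ for $k=4$, and $\frac12-(\kappa+o(1))/k$ for large $k$, with an explicit constant $\kappa\approx0.4287$. Linear programs attain these values.

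## 1. Introduction

Rankings of products, search results and models are often computed from comparisons that interested parties can tamper with. Agarwal et al. (2020) studied an adversary who controls a fraction $\gamma$ of the pairwise comparisons involving each item. They proved that the weights can be identified when uncorrupted edges form a majority in every cut. On random graphs, this condition and identifiability both break down at $\gamma=1/4$.

Comparing more than two items at once should help, because a larger comparison is more likely to cross any given cut. It does help, but the gain cannot be fully collected by fitting a loss. As $k$ grows, the identifiability threshold approaches $1/2$ exponentially fast, while every loss minimizer stays at distance of order $1/k$. The two thresholds agree only for pairwise comparisons.

### 1.1. Problem Formulation

The items $V=[n]$ have unknown weights $\mathbf w^*$ in the open simplex $\Delta_n$. For a set $e$ of $k$ items, the multinomial logit (MNL) model gives the choice probabilities
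$$P_e(\mathbf w)=\Big(w_u\Big/\sum_{v\in e}w_v\Big)_{u\in e}.$$
The case $k=2$ is the Bradley–Terry–Luce (BTL) model.

The truthful data is a $k$-uniform hypergraph $H^*=(V,E^*)$ with labels $P_e(\mathbf w^*)$. Labels are exact throughout, as in the identifiability theorems of Agarwal et al. (2020). An adversary who sees everything may delete, insert and relabel edges. We observe the resulting edge set $E$ and labels $(y_e)_{e\in E}$. A label with a zero entry is visibly false and can be discarded, so we assume all entries are positive.

**Definition 1** (Loss Minimizer). *A loss minimizer chooses real-valued functions $\ell_e$ and $\Psi$, which may depend in any way on the unlabeled hypergraph $(V,E)$. It then minimizes*
$$\Phi(\mathbf w)=\sum_{e\in E}\ell_e\big(P_e(\mathbf w),y_e\big)+\Psi(\mathbf w)$$
*over $\Delta_n$. It succeeds if $\mathbf w^*$ is the unique minimizer.*

This class contains maximum likelihood, least squares, least absolute deviations, truncated losses, and minimization of the number of inconsistent edges. It also contains their penalized and graph-reweighted versions. No continuity, convexity or efficiency is required. Ties must count as failures, since otherwise any estimator could be expressed as a tie-breaking rule.

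We ask three questions.

- *How much corruption per item leaves the weights identifiable?*
- *How much can the best loss minimizer tolerate?*
- *Can an efficient algorithm tolerate more?*

**Notation.** The sets $E_c$, $E_a$ and $E_r$ contain the clean, corrupted (inserted or relabeled), and deleted edges. For an edge set $F$, we write $F(u)$ for its edges containing $u$. A set $S$ *splits* $e$ if $0<|e\cap S|<k$. The vector $\mathbf w^S$ is obtained from $\mathbf w$ by doubling the weights in $S$ and renormalizing. We put $B_s(j)=\binom kj s^j(1-s)^{k-j}$. Finally, $\varphi$ is the standard normal density, $z\approx0.6745$ is its upper quartile, and
$$\kappa=2z\varphi(z)\approx0.4287.$$

### 1.2. Overview of Results

The following attack shows what changes when $k>2$.

**Example 1** (Unbalanced Cut Corruption). *Let $k=3$, let $H^*$ be a large complete hypergraph with true weights $\mathbf w$, and let $S$ contain a third of the items. Up to lower-order terms, $4/9$ of the triples have one member in $S$ and $2/9$ have two. Relabel a random three quarters of the first kind to agree with $\mathbf w^S$. This corrupts $1/3$ of the triples at each item.*

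*Half of the split triples now agree with $\mathbf w$, and half with $\mathbf w^S$. Yet $\mathbf w^S$ is easy to reject, because it disagrees with $5/9$ of the triples at each item of $S$.*

The evidence against $\mathbf w^S$ lies in how its disagreements are distributed among the items. We show that a sum of losses cannot make full use of such evidence. All three theorems concern exact labels on random hypergraphs of degree at least $C\log n$, with $k$ fixed and $n$ large.

**Theorem 1** (Informal). *The threshold for identifiability is $\frac12-2^{-k}$.*

**Theorem 2** (Informal). *For every $k\ge3$, the threshold for loss minimizers is strictly smaller. It takes the following values.*

| $k$ | 2 | 3 | 4 | large |
|---|---|---|---|---|
| Best loss minimizer | $1/4$ | $1/3$ | $3/8$ | $\frac12-\frac{\kappa+o(1)}k$ |
| Identifiability | $1/4$ | $3/8$ | $7/16$ | $\frac12-2^{-k}$ |

To prove the impossibility result, we randomize the size of the attacked set. We arrange that every edge, conditioned on the way it is split, is corrupted with probability exactly one half. All losses then cancel in expectation.

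**Theorem 3** (Informal). *A polynomial-time algorithm recovers the weights at every fixed rate below $\frac12-2^{-k}$.*

### 1.3. Related Work

The closest work is Agarwal et al. (2020). The contamination model, the cut-majority condition, the attack that rescales one side of a cut, and the case $k=2$ of Theorem 1 are theirs. Their efficient algorithm tolerates a rate $O(\log d/\log n)$ at average degree $d$. It also handles sampling noise, which we do not treat.

Without corruption, MNL weights can be estimated by spectral methods (Maystre & Grossglauser, 2015; Agarwal et al., 2018). Multiway data can also be broken into pairs (Azari Soufiani et al., 2014). Other adversaries considered in ranking include Byzantine voters (Datar et al., 2022) and monotone adversaries (Yang et al., 2024). Cao et al. (2026) find a transition at $1/2$ when each corrupted sample ranks all the objects. Duncan & Kileel (2025) extend the cycle-based method of Lerman & Shi (2022) to synchronization on hypergraphs. We know of no earlier sharp per-item threshold for $k\ge3$.

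Our linear programs are analyzed by the null-space argument for $\ell_1$ decoding (Candès & Tao, 2005). Wang & Singer (2013) use unsquared losses in synchronization, and we claim no novelty for this argument at $k=2$. Dwork et al. (2007) found the exact breakdown point of the $\ell_1$ loss in Gaussian regression. Theorem 2 differs in applying to all losses at once.

Our algorithm uses subspace enumeration (Kolla, 2011), a tensoring argument of Barak et al. (2011), and majority correction on expanders (Sipser & Spielman, 1996). Its outline resembles list decoders for expander codes (Srivastava & Tulsiani, 2025).

## 2. A Weighted Cut Condition for General Hypergraphs

Call $f:[0,k]\to[0,\infty)$ *admissible* if it is concave, $f(0)=0$, and $f(x)=f(k-x)$. For $r\in\mathbb R^e$, define
$$\|r\|_f=\int_{\mathbb R}f\big(|\{u\in e:r_u>t\}|\big)\,dt.$$
This is the Lovász extension of the submodular function $A\mapsto f(|A|)$, so it is convex and piecewise linear (Lovász, 1983). It is a seminorm that vanishes on constant vectors, and $\|\mathbf 1_A\|_f=f(|A|)$.

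The *$f$-estimator* uses the loss $\|\log P_e(\mathbf w)-\log y_e\|_f$ and no penalty. It is a linear program in $\theta=\log\mathbf w$, taken up to an additive constant. For $f(x)=x(k-x)$ we have $\|r\|_f=\sum_{u<v}|r_u-r_v|$. This choice breaks each comparison into pairs and applies least absolute deviations.

Define the *margin* of a set $S$ by
$$\operatorname{mar}_f(S)=\sum_{e\in E_c}f(|e\cap S|)-\sum_{e\in E_a}f(|e\cap S|).$$

**Lemma 1.** *Let $\theta$ minimize the objective of the $f$-estimator, and let $T$ be the set on which $\theta-\theta^*$ is largest. Then $\operatorname{mar}_f(T)\le0$. In particular, the $f$-estimator succeeds if every nonempty proper subset of $V$ has positive margin.*

*Proof.* Lower $\theta$ on $T$ by a small $t>0$. On a clean edge the residual is $\theta-\theta^*$ plus a constant, so the loss falls by exactly $tf(|e\cap T|)$. On a corrupted edge it rises by at most $tf(|e\cap T|)$, by the triangle inequality. Optimality gives the first claim.

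A minimizer exists because the program is linear and bounded below. If all nontrivial margins are positive, then $T=V$ for every minimizer. ∎

For $f(x)=\min(x,1,k-x)$, positivity of all margins is the ordinary cut-majority condition.

## 3. Results for Erdős–Rényi Comparison Hypergraphs

### 3.1. Adversarial Contamination Model

Each $k$-set belongs to $E^*$ independently with probability $p$. Put
$$d=p\binom{n-1}{k-1},\qquad m=\frac{nd}k,\qquad D=(k-1)d.$$
A corruption has *rate* $\gamma$ if
$$|E_a(u)\cup E_r(u)|\le\gamma|E^*(u)|\qquad\text{for all }u\in V.\tag{1}$$

*With high probability* (w.h.p.) means with probability at least $1-1/n$ over $H^*$, once $n$ and $d/\log n$ exceed constants depending on $k$ and the other fixed parameters. Let $A^*_{uv}$ count the edges of $H^*$ containing both $u$ and $v$, with $A^*_{uu}=0$.

**Fact 1.** *For fixed $\eta>0$, the following hold w.h.p.*

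*(a) Every $u$ satisfies $\big||E^*(u)|-d\big|\le\eta d$.*

*(b) For every nonempty $S$ with $|S|=sn\le n/2$ and every $1\le j\le k$, the number of $e\in E^*$ with $|e\cap S|=j$ is within $\eta ms$ of $mB_s(j)$.*

*(c) $\|A^*-\frac Dn\mathbf 1\mathbf 1^\top\|\le\eta D$.*

Proofs omitted from this section are in the Appendix.

### 3.2. A Sharp Threshold for Identifiability

Let $\gamma_k^{\rm id}=\frac12-2^{-k}$, and define
$$\operatorname{viol}(\mathbf w)=\max_u\big|\{e\in E(u):y_e\ne P_e(\mathbf w)\}\big|.$$

**Theorem 1.** *Fix $k\ge2$ and $\gamma$. If $\gamma<\gamma_k^{\rm id}$, then w.h.p., for every $\mathbf w^*$ and every corruption of rate $\gamma$, the unique minimizer of $\operatorname{viol}$ is $\mathbf w^*$. If $\gamma>\gamma_k^{\rm id}$, then w.h.p. some labeling of $H^*$ arises from two different weight vectors by corruptions of rate $\gamma$.*

### 3.3. A Lower Bound for All Loss Minimizers

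Let $\gamma_k^{\rm loss}$ be the supremum of the rates $\gamma$ at which some loss minimizer, w.h.p., succeeds for every $\mathbf w^*$ and every corruption of rate $\gamma$.

**Theorem 2.** *In the model of Section 3.1:*

*(a) $\gamma_k^{\rm loss}\ge\frac12-\frac1{2k}$ for all $k\ge2$, with equality for $k\le4$.*

*(b) $\gamma_k^{\rm loss}\le\frac12-(2k)^{-3/2}$ for all $k\ge2$.*

*(c) $k\big(\frac12-\gamma_k^{\rm loss}\big)\to\kappa$ as $k\to\infty$.*

*In particular, $\gamma_k^{\rm loss}<\gamma_k^{\rm id}$ for every $k\ge3$. The recovery guarantees are attained by $f$-estimators. The impossibility results hold even if the adversary only relabels edges.*

We describe an attack by a random density $s$ for the attacked set $S$, together with numbers $c_s(j)$. Here $c_s(j)$ is the fraction of all edges that meet $S$ in $j$ items and are corrupted.

**Definition 2** (Balanced Scheme). *A balanced scheme of rate $\gamma$ consists of a finite nonzero measure $\pi$ on $(0,1)$ and measurable functions $0\le c_s(j)\le B_s(j)$, for $0\le j\le k$, such that*
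$$\sum_j j\,c_s(j)\le\gamma ks,\qquad\sum_j(k-j)\,c_s(j)\le\gamma k(1-s)\tag{2}$$
*for $\pi$-almost every $s$, and*
$$\int c_s(j)\,d\pi\ge\frac12\int B_s(j)\,d\pi\qquad(1\le j\le k-1).\tag{3}$$

Condition (2) is the budget inside and outside $S$. Condition (3) says that, on average over $s$, at least half of the split edges of each type are corrupted.

**Lemma 2.** *Suppose a balanced scheme of rate $\gamma_0$ exists, and fix $\gamma\in(\gamma_0,1]$. There is $\rho>0$ such that the following holds w.h.p. For every loss minimizer and every $\mathbf w\in\Delta_n$, there are*

- *a set $S$ with $\rho n\le|S|\le(1-\rho)n$,*
- *a choice of true weights from $\{\mathbf w,\mathbf w^S\}$, and*
- *a relabeling of rate $\gamma$,*

*for which the other vector of the pair has objective value no larger than the true one.*

For uniform $\mathbf w$, the two vectors have weight ratios at most $2$ and are at $\ell_1$ distance at least $\rho/2$. The failure therefore does not vanish as $n$ grows.

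*Proof.* Normalize $\pi$ to a probability measure and put $\xi=(\gamma-\gamma_0)/3$. Independently of $H^*$, draw $s\sim\pi$ and put each item in $S$ with probability $s$. Mark each $k$-set $e$ independently with probability $q_s(|e\cap S|)$, where
$$q_s(j)=\xi+(1-\xi)\,c_s(j)/B_s(j).$$
Let $F$ be the set of marked edges of $E^*$. There is a constant $c_0>0$ such that, for every $k$-set $e$ and every $\emptyset\ne A\subsetneq e$,
$$\Pr(S\cap e=A)\ge c_0,\qquad\Pr(e\text{ marked}\mid S\cap e=A)\ge\tfrac{1+\xi}2.\tag{4}$$
The second inequality follows from (3).

*The budget.* Dividing the two inequalities in (2) by $ks$ and $k(1-s)$ gives
$$\mathbb E\,q_s\big(i+\operatorname{Bin}(k-1,s)\big)\le\gamma_0+\xi\qquad(i=0,1).$$
Except with probability $2\exp(-2n^{1/3})$, we have $\big||S|/n-s\big|\le n^{-1/3}$. Given such $s$ and $S$, each $|F(u)|$ is a sum of independent indicators with mean at most $(\gamma_0+\xi+o(1))d$.

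By Chernoff bounds, $F$ violates the budget (1) with probability at most $n^{-3}$, over all the randomness. By Markov's inequality, w.h.p. $H^*$ is such that the conditional probability of a violation is at most $1/n$. Fix such an $H^*$.

*Exact balance.* Choose $\rho>0$ with $\Pr(s\notin[2\rho,1-2\rho])\le c_0\xi/4$. Let $\mathcal G$ be the event that $F$ respects the budget and $\rho n\le|S|\le(1-\rho)n$. For large $n$, we have $\Pr(\mathcal G^c)\le c_0\xi/2$. So for $e\in E^*$, (4) gives
$$\Pr(e\in F,\ S\cap e=A,\ \mathcal G)\ge\tfrac12\Pr(S\cap e=A).$$
Condition on $\mathcal G$ from now on. Then $t_{e,A}=\Pr(e\in F\mid S\cap e=A)$ is at least $1/2$. Keep each split edge $e\in F$ independently with probability $1/(2t_{e,S\cap e})$, and remove it from $F$ otherwise. The budget now holds with probability one, and
$$\Pr(e\in F\mid S\cap e=A)=\tfrac12\qquad(e\in E^*,\ \emptyset\ne A\subsetneq e).\tag{5}$$

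*Two instances.* In the first instance, the truth is $\mathbf w$ and $F$ is relabeled according to $\mathbf w^S$. In the second, the roles of the two vectors are exchanged. Both have unlabeled hypergraph $H^*$, so the functions $\ell_e$ and $\Psi$ are the same for both instances and for all $(S,F)$. Call the two objectives $\Phi_1$ and $\Phi_2$.

Write $x=P_e(\mathbf w)$ and $x'=P_e(\mathbf w^S)$. The vector $x'$ depends on $S$ only through $A=S\cap e$, and hence so does
$$h_e(A)=\ell_e(x',x)-\ell_e(x,x)+\ell_e(x,x')-\ell_e(x',x').$$
This vanishes if $e$ is not split. Add the advantages of the true vector in the two instances. The penalty cancels, leaving
$$\big[\Phi_1(\mathbf w^S)-\Phi_1(\mathbf w)\big]+\big[\Phi_2(\mathbf w)-\Phi_2(\mathbf w^S)\big]=\sum_{e\in E^*}\big(1-2\cdot\mathbf 1[e\in F]\big)\,h_e(S\cap e).$$
By (5), the right side has expectation zero. For some outcome $(S,F)$, one of the two brackets is therefore nonpositive. ∎

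To construct schemes we use the standard estimate (MacWilliams & Sloane, 1977, Ch. 10, Lemma 7)
$$B_{j/k}(j)\ge\sqrt{\frac k{8j(k-j)}}\ge\frac1{\sqrt{2k}}\qquad(1\le j\le k-1).\tag{6}$$

**Lemma 3.** *There is a balanced scheme of rate $\frac12-(2k)^{-3/2}$ for every $k\ge2$, and one of rate $\frac12-\frac1{2k}$ for $k\le4$.*

*Proof.* Let $W_{ij}=B_{i/k}(j)$ for $1\le i,j\le k-1$. This is the transient part of the Wright–Fisher chain of population genetics, whose spectrum is classical (Feller, 1951). Since
$$\sum_jB_s(j)\,j(k-j)=k(k-1)s(1-s),$$
the positive vector $(j(k-j))_j$ is a right eigenvector of $W$ with eigenvalue $\lambda=1-1/k$. By the Perron–Frobenius theorem, there is a positive vector $\pi$ with $\pi W=\lambda\pi$.

Give mass $\pi_i$ to $s=i/k$. For $0\le\tau\le\frac12$, set
$$c_{i/k}(j)=\big(\tfrac12-\tau\big)B_{i/k}(j)+\tau\lambda\,\mathbf 1[j=i].$$
Both sides of (3) equal $\lambda\pi_j/2$. The binomial and the point mass both have mean $i$, so (2) holds with rate $\frac12-\tau+\tau\lambda=\frac12-\tau/k$.

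The remaining requirement, $c_s\le B_s$, reads $\tau\lambda\le(\frac12+\tau)W_{ii}$. By (6), it holds for $\tau=1/\sqrt{8k}$. For $k=2,3,4$, the values of $\min_iW_{ii}$ are $\frac12,\frac49,\frac38$, and the values of $\lambda/2$ are $\frac14,\frac13,\frac38$. So $\tau=\frac12$ is allowed in these cases. ∎

For large $k$, few edges meet $S$ in exactly $ks$ items. A better attack takes the edges for which $|e\cap S|$ lies between the two quartiles of its distribution. This is where $z$ enters.

**Lemma 4.** *For every $0<\kappa'<\kappa$ and all sufficiently large $k$, there is a balanced scheme of rate $\frac12-\kappa'/k$.*

The next lemma gives the matching recovery guarantees.

**Lemma 5.** *In each of the following cases, w.h.p. every corruption of rate $\gamma$ leaves $\operatorname{mar}_f(S)>0$ for all $\emptyset\ne S\subsetneq V$.*

*(a) $\gamma<\frac12-\frac1{2k}$ and $f(x)=x(k-x)$.*

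*(b) $\gamma=\frac12-\kappa'/k$, where $\kappa'>\kappa$ and $k$ is sufficiently large, and $f$ is a suitable admissible function.*

*Proof of Theorem 2.* Lemmas 1 and 5 bound $\gamma_k^{\rm loss}$ from below, and Lemmas 2–4 bound it from above. The strict gap follows from (a) for $k=3,4$. For $k\ge5$ it follows from (b), since then $(2k)^{3/2}<2^k$. ∎

Applying Lemmas 1 and 2 to $f(x)=\min(x,1,k-x)$ gives the following.

**Corollary 1.** *For every $k\ge3$ there is an interval of rates at which, w.h.p., the weights are identifiable under every corruption, although some corruption violates the cut-majority condition.*

### 3.4. An Algorithm for Weight Recovery

**Theorem 3.** *Fix $k\ge2$ and $\gamma<\frac12-2^{-k}$. W.h.p., Algorithm 1 returns $\mathbf w^*$ exactly, for every $\mathbf w^*$ and every corruption of rate $\gamma$. The algorithm is deterministic and is given $p$ and $\gamma$. It runs in polynomial time when arithmetic on the logarithms of the labels has unit cost.*

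Replace each $e\in E$ by $\binom k2$ *links*, one for each pair of its items. A link is clean if its edge is clean. If $v$ has value $x$, the link $uv$ coming from $e$ *proposes* to $u$ the value
$$x+\log y_e(u)-\log y_e(v).$$
A clean link proposes $\theta^*_u$ when $v$ has value $\theta^*_v$.

Set
$$\varepsilon=\tfrac12\big(\tfrac12-\gamma\big),\qquad q=\lceil16/\varepsilon^4\rceil,\qquad\alpha=\varepsilon^2/20,\qquad\tau^2=\varepsilon^3/(288q^3),$$
and let $\eta>0$ be sufficiently small in terms of these constants.

**Algorithm 1** (Recovery up to the Identifiability Threshold)

1. **Fit.** Compute a minimizer $\hat\theta$ of the $f$-estimator with $f(x)=x(k-x)$.

2. **Build lists.** Put $L_0(u)=\{\hat\theta_u\}$. For $i=1,2$, let $L_i(u)$ contain each value that at least $\varepsilon^2D/2$ links $uv$ propose to $u$ from some value in $L_{i-1}(v)$. Pad $L_2(u)$ to $q$ distinct values $x_{u,1},\dots,x_{u,q}$.

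3. **Reweight.** For link weights $\omega_l\in[0,1]$, let $A_\omega$ be the weighted adjacency matrix. Over $\omega$, $K\ge0$ and symmetric $Y$, solve the following semidefinite program to additive error $\alpha nD$:
$$\max\ \sum_l\omega_l-\alpha nDK\quad\text{subject to}\quad A_\omega\le Y\text{ entrywise},\quad\Big\|Y-\frac{KD}n\mathbf 1\mathbf 1^\top\Big\|\le K\eta D.$$

4. **Enumerate.** For $a,b\in[q]$, let $DM^{ab}_{uv}$ be the total weight of the links $uv$ that propose $x_{u,a}$ from $x_{v,b}$. Compute a set $\mathcal N^{ab}$ that contains a point within Euclidean distance $3\tau\sqrt n$ of $M^{ab}\chi$ for every $\chi\in\{0,1\}^n$. Each choice of vectors $\zeta^{ab}\in\mathcal N^{ab}$ gives a candidate: assign to $u$ the value $x_{u,a}$ that maximizes $\sum_b\zeta^{ab}_u$.

5. **Correct.** Update each candidate for $\lceil\log_2n\rceil$ rounds. In each round, all items simultaneously adopt the value most often proposed by their links, ignoring $\omega$.

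6. **Select.** Convert the candidates to weight vectors and return one that minimizes $\operatorname{viol}$.

The fit in Step 1 may be wrong, but it is exactly right on a constant fraction of the items. Step 3 limits dense clusters of inserted links, which would otherwise make the enumeration too large. The following lemmas hold whenever the conclusions of Fact 1 do.

**Lemma 6.** *Every list $L_2(u)$ has at most $q$ elements. For a suitable choice of the additive constant in $\theta^*$, we have $\theta^*_u\in L_2(u)$ for all but $4\eta^2n/\varepsilon^2$ items.*

**Lemma 7.** *The weights satisfy $\sum_{l\text{ clean}}(1-\omega_l)\le2\alpha nD$. Sets $\mathcal N^{ab}$ of size bounded in terms of $\varepsilon$ can be computed in polynomial time.*

**Lemma 8.** *After Step 5, one of the candidates equals $\theta^*$.*

*Proof of Theorem 3.* Correctness follows from Lemma 8 and Theorem 1. Step 1 is dual to a minimum-cost circulation problem, so it is solvable in strongly polynomial time (Orlin, 1993). Step 3 is a strictly feasible semidefinite program. Imposing $K\le2/\alpha$ makes it bounded without changing its optimum. By Lemma 7, the number of candidates is a constant. ∎

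## 4. Conclusion and Discussion

With exact probabilities on random hypergraphs, comparing $k$ items at a time raises the tolerable corruption rate from $1/4$ to $\frac12-2^{-k}$. Loss minimization stops at $\frac12-\Theta(1/k)$, however much computation it is allowed. Non-convex losses give no better threshold than linear programs for $k\le4$, and no better $1/k$ term for large $k$.

The lower bound uses two properties of Definition 1: the objective is a sum, and each loss sees only its own prediction and label. It does not cover minimax objectives such as $\operatorname{viol}$, or weights computed from other labels.

We have not determined $\gamma_k^{\rm loss}$ exactly for any individual $k\ge5$. It also remains open to extend Algorithm 1 to sampled comparisons and to reduce its constants, which are very large.

## A. Appendix

Throughout, $\mu=ks$ and $\sigma(x)^2=x(k-x)/k$. The distribution $B_s$ has mean $\mu$ and variance $\sigma(\mu)^2$. The function $\sigma^2$ is 1-Lipschitz on $[0,k]$. For a standard normal $Z$, integration by parts gives
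$$\mathbb E|Z^2-z^2|=\mathbb E\big[Z^2\operatorname{sign}(|Z|-z)\big]=4z\varphi(z)=2\kappa.\tag{7}$$

### A.1. Proof of Fact 1

Part (a) is a Chernoff bound.

For (b), the expected count is $m$ times a hypergeometric probability, which is at most $ks$. When $k$ items are sampled with replacement, the probability of a repetition is at most $k^2/n$. The probability of both a repetition and a visit to $S$ is at most $k^3s/n$. Hence the hypergeometric probability is within $k^3s/n$ of $B_s(j)$ for $j\ge1$.

By Bernstein's inequality, a deviation of $\eta ms/2$ from the mean has probability at most $2\exp(-c\,d|S|)$, where $c=c(k,\eta)>0$. There are at most $n^{t}$ sets of size $t$, so a union bound proves (b).

For (c), write $A^*=\sum_e\mathbf 1[e\in E^*]A_e$, where $A_e$ is the adjacency matrix of the clique on $e$. The matrix Bernstein inequality (Tropp, 2012) states that independent centered symmetric $n\times n$ matrices with $\|X_i\|\le b$ and $\|\sum_i\mathbb EX_i^2\|\le v$ satisfy
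$$\Pr\Big(\Big\|\sum_iX_i\Big\|\ge t\Big)\le2n\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).$$
Apply it with $b=k-1$, $v=(k-1)^2d$ and $t=\eta D/2$. Finally, $\|\mathbb EA^*-\frac Dn\mathbf 1\mathbf 1^\top\|=D/(n-1)$. ∎

### A.2. Proof of Theorem 1

Let $\gamma<\gamma_k^{\rm id}$ and assume Fact 1. Then $\operatorname{viol}(\mathbf w^*)\le\gamma(1+\eta)d$.

If $\mathbf w\ne\mathbf w^*$, the ratio $w_u/w^*_u$ is not constant. It therefore takes some value on exactly a set $S$ of size $sn$, with $0<s\le1/2$. Every clean edge split by $S$ disagrees with $\mathbf w$. By Fact 1(a) and (b),
$$\sum_{u\in S}\big|\{e\in E^*(u):e\not\subseteq S\}\big|\ge(1-\eta)d|S|-km(s^k+\eta s)\ge(1-2^{1-k}-2\eta)\,d|S|.$$
Averaging over $u\in S$ and subtracting the budget gives
$$\operatorname{viol}(\mathbf w)\ge\big(2\gamma_k^{\rm id}-2\eta-\gamma(1+\eta)\big)d.$$
For small $\eta$ this exceeds $\gamma(1+\eta)d$.

Now let $\gamma>\gamma_k^{\rm id}$. Fix $\mathbf w$ and a set $S$ of size $\lfloor n/2\rfloor$. Label each edge according to $\mathbf w$ or $\mathbf w^S$ by a fair coin. For each item and each of the two vectors, the number of disagreeing edges is binomial with mean $(\gamma_k^{\rm id}+o(1))d$. By Chernoff bounds, both vectors explain the data within the budget (1). ∎

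### A.3. Proof of Lemma 4

Put $\varepsilon=\kappa'/k$ and $\gamma=\frac12-\varepsilon$. Fix $\xi\in(0,1)$ with $(1+\xi)^2\kappa'<\kappa$. Write $\nabla^2a(j)=a(j+1)-2a(j)+a(j-1)$. We start from the uniform corruption $\gamma B_s$ and add a second difference, which leaves the sums in (2) unchanged.

**A kernel.** We first construct a $C^2$ probability density $g$, supported in some interval $[-R,R]$, with
$$|g''|\le(1+\xi)\varphi/\kappa.\tag{8}$$
Approximate $\operatorname{sign}(|t|-z)$ by an even, continuous, compactly supported function $\psi$ with $|\psi|\le1$. Take $\psi\le0$ on $[-z,z]$ and $\psi\ge0$ elsewhere. Since $\Pr(|Z|<z)=1/2$, a slight rescaling of its positive or negative part gives $\int\psi\varphi=0$. By (7), we can also ensure $\int t^2\psi\varphi\ge2\kappa/(1+\xi)$.

Let $g_0''=\psi\varphi$, with $g_0=0$ near $-\infty$. Since $\int\psi\varphi=\int t\psi\varphi=0$, the function $g_0$ is even and compactly supported. The signs of $\psi$ make it nonincreasing on $[0,\infty)$, so it is nonnegative. Also $\int g_0=\frac12\int t^2\psi\varphi\ge\kappa/(1+\xi)$. Take $g=g_0/\int g_0$.

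**The measure.** Let $K\ge1$ be a constant depending only on $g$, to be chosen below, and put $\delta=\xi/(4K)$. Let $\pi$ have density $\omega(s)$, equal to $1$ on $[\delta,1-\delta]$ and to $K$ elsewhere. Put $b(j)=\int B_s(j)\,d\pi$. Since $\int_0^1B_s(j)\,ds=\frac1{k+1}$,
$$\frac1{k+1}\le b(j)\le\frac K{k+1},\qquad\sum_{j=0}^k\Big(b(j)-\frac1{k+1}\Big)\le\frac\xi2.$$

Let $M$ solve $-\nabla^2M=b$ on $\{1,\dots,k-1\}$, with $M(0)=M(k)=0$. Explicitly,
$$M(j)=\sum_iG(i,j)\,b(i),\qquad G(i,j)=\frac{\min(i,j)\,(k-\max(i,j))}k.$$
We have $0\le G(i,j)\le\sigma(j)^2$ and $\sum_iG(i,j)=j(k-j)/2$. Moreover, the slope of $M$ changes sign, and its total change is at most $\sum_jb(j)\le2$. Therefore
$$0\le M(j)\le\frac{1+\xi}2\sigma(j)^2,\qquad|M(j+1)-M(j)|\le2,\qquad|\nabla^2M(j)|\le\frac Kk.\tag{9}$$

**The scheme.** For $1\le j\le k-1$, define
$$r_j=\min\Big(\sigma(j),\frac{\sigma(j)^2}{2R}\Big),\qquad U_s(j)=M(j)\,\frac k{r_j}\,g\Big(\frac{ks-j}{r_j}\Big).$$
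Put $U_s(j)=0$ for all other integers $j$. Since $Rr_j\le\frac12\min(j,k-j)$, the support in $s$ lies inside $(0,1)$, and so $\int_0^1U_s(j)\,ds=M(j)$. Set
$$c_s(j)=\gamma B_s(j)-\frac{\varepsilon\,\nabla^2U_s(j)}{\omega(s)}\qquad(0\le j\le k).$$

The sequence $\nabla^2U_s$ is supported on $\{0,\dots,k\}$ and is orthogonal to affine functions of $j$. Hence (2) holds with equality. For $1\le j\le k-1$,
$$\int c_s(j)\,d\pi=\gamma b(j)-\varepsilon\nabla^2M(j)=\tfrac12b(j),$$
which is (3). To obtain $0\le c_s\le B_s$, it remains to prove
$$\varepsilon|\nabla^2U_s(j)|\le\gamma\,\omega(s)B_s(j).\tag{10}$$
From now on, assume $\nabla^2U_s(j)\ne0$ and $k\ge K$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $g$, and not on $K$.

**A lower bound on $B_s(j)$.** Some $i\in\{1,\dots,k-1\}$ satisfies $|i-j|\le1$ and $|\mu-i|\le\min(R\sigma(i),\sigma(i)^2/2)$. It follows that $\sigma(\mu)^2\ge\sigma(i)^2/2\ge1/4$, and that $t=(\mu-j)/\sigma(\mu)$ satisfies $t^2\le8+4R^2$.

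The Kullback–Leibler divergence is at most the $\chi^2$ divergence. Together with (6), this gives
$$B_s(j)=B_{j/k}(j)\,e^{-k\,\mathrm{KL}(j/k\,\|\,s)}\ge B_{j/k}(j)\,e^{-t^2}=\Omega\Big(\frac1{1+\sigma(j)}\Big).\tag{11}$$
This includes $j\in\{0,k\}$, where $B_{j/k}(j)=1$.

**An upper bound on $\nabla^2U_s(j)$.** If $\sigma(j)^2\le4R^2+1$, then each of the three values of $U_s$ involved is $O(k)$ by (9).

Otherwise $U_s(i)=kM(i)h(i)$ for $|i-j|\le1$, where
$$h(x)=\frac1{\sigma(x)}\,g\Big(\frac{\mu-x}{\sigma(x)}\Big).$$
We have $\sigma'=O(\sigma^{-1})$ and $\sigma''=O(\sigma^{-3})$. Since $g$ has compact support, differentiation gives
$$h=O(\sigma^{-1}),\qquad h'=O(\sigma^{-2}),\qquad h''=\sigma^{-3}g''\Big(\frac{\mu-x}\sigma\Big)+O(\sigma^{-4}).$$
The discrete product rule is
$$\nabla^2(Mh)(j)=M(j)\nabla^2h(j)+h(j)\nabla^2M(j)+\sum_{i=j\pm1}\big(M(i)-M(j)\big)\big(h(i)-h(j)\big).$$
With (9), it shows that for some $x\in[j-1,j+1]$,
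$$\frac{|\nabla^2U_s(j)|}k\le\frac{1+\xi}{2\sigma(j)}\Big|g''\Big(\frac{\mu-x}{\sigma(x)}\Big)\Big|+O\Big(\frac1{\sigma(j)^2}+\frac K{k\sigma(j)}\Big).\tag{12}$$

In both cases $|\nabla^2U_s(j)|=O\big(k/(1+\sigma(j))\big)$. By (11), there is $C_0\ge1$, depending only on $g$, with $|\nabla^2U_s(j)|\le C_0kB_s(j)$.

**Conclusion.** Choose $K=4C_0$. Since $\varepsilon k<1$ and $\gamma\ge1/4$, inequality (10) holds for $s\notin[\delta,1-\delta]$.

For $s\in[\delta,1-\delta]$, let $k\to\infty$. Uniformly, $\sigma(\mu)\to\infty$, the number $t$ stays bounded, and $\sigma(x)/\sigma(\mu)\to1$ for $|x-j|\le1$. The de Moivre–Laplace theorem gives $B_s(j)=(1+o(1))\varphi(t)/\sigma(\mu)$. By (8), (12) and the uniform continuity of $g''$,
$$\frac{\varepsilon|\nabla^2U_s(j)|}{B_s(j)}\le\frac{(1+\xi)^2\kappa'}{2\kappa}+o(1).$$
The constant on the right is less than $1/2$, while $\gamma\to1/2$. So (10) holds for large $k$. ∎

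### A.4. Proof of Lemma 5

By the symmetry of $f$, we may assume $|S|=sn\le n/2$. Let $J\sim B_s$.

**A sufficient condition.** Suppose that for every $s\in(0,\frac12]$ there is an affine function $a$ with
$$f\le2a\ \text{ on }[0,k],\qquad a(\mu)\ge s,\qquad\mathbb E|f(J)-a(J)|\le2\varepsilon_0\,a(\mu).\tag{13}$$
We claim that all margins are then positive at every fixed rate $\gamma<\frac12-\varepsilon_0$.

Evaluate $f$ and $a$ on an edge $e$ at $|e\cap S|$. Deleting or relabeling an edge of $E^*$ lowers the margin by at most $2f\le2a+2(f-a)_+$. Inserting an edge lowers it by $f\le2a$. Hence
$$\operatorname{mar}_f(S)\ge\sum_{e\in E^*}\big[f-2(f-a)_+\big]-2\sum_{e\in E_a\cup E_r}a.$$

We have $a(j)=\frac jka(k)+\frac{k-j}ka(0)$ with $a(0),a(k)\ge0$. So (1) and Fact 1(a) give
$$\sum_{e\in E_a\cup E_r}a\le\frac{\gamma(1+\eta)d}k\big(|S|\,a(k)+(n-|S|)\,a(0)\big)=\gamma(1+\eta)\,m\,a(\mu).$$

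The function $f-2(f-a)_+$ equals $a-|f-a|$. It vanishes at $0$ and has absolute value at most $f$. By Fact 1(b),
$$\frac{\operatorname{mar}_f(S)}m\ge\big(1-2\varepsilon_0-2\gamma(1+\eta)\big)\,a(\mu)-k\eta s\max f.$$
Since $a(\mu)\ge s$, this is positive for small $\eta$, uniformly in $s$. This proves the claim.

**Part (a).** Take the tangent line $a(x)=f(x)+(x-\mu)^2$. Then $a\ge f$, $a(\mu)=k\sigma(\mu)^2\ge s$, and $\mathbb E|f(J)-a(J)|=\sigma(\mu)^2$. So (13) holds with $\varepsilon_0=1/(2k)$.

**Part (b).** Fix $0<\xi<2(\kappa'-\kappa)$. Choose $\mu_0\ge8$ large in terms of $\xi$, put $Q=2(1+3\mu_0+\mu_0^2)$, and let $k\ge4Q+4$. Define
$$f(x)=x(k-x)-Q^2+(Q-x)_+^2+(Q-k+x)_+^2.$$
This function is admissible and continuously differentiable, with $-2\le f''\le0$ almost everywhere. It equals $(k-2Q)x$ on $[0,Q]$. Since $x(k-x)-f(x)\le2Q\min(x,k-x)$, it also satisfies
$$f(x)\ge(k-4Q)\,\sigma(x)^2.$$
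We verify (13) with $2\varepsilon_0=(2\kappa+\xi)/(k-4Q-1)$. For large $k$ we have $\varepsilon_0<\kappa'/k$, so this will prove (b).

*Case 1: $\mu\le\mu_0$.* Take $a(x)=(k-2Q)x$. Then $0\le a(x)-f(x)\le(x-Q)_+^2\le x^3/Q$. Since $\mathbb EJ^3\le\mu+3\mu^2+\mu^3$, we get $\mathbb E|f(J)-a(J)|\le\mu/2$. As $2\kappa>1/2$, (13) follows.

*Case 2: $\mu_0<\mu\le k/2$.* Write $\sigma=\sigma(\mu)$, so that $\sigma^2\ge\mu_0/2\ge4$. Let $a$ interpolate $f$ at the two points $\mu\pm z\sigma$, both of which lie in $(0,k)$. The second divided differences of $f$ lie in $[-1,0]$, so
$$|f(x)-a(x)|\le\big|(x-\mu)^2-z^2\sigma^2\big|.$$

The variable $(J-\mu)/\sigma$ has fourth moment at most $4$, and it converges in law to $Z$ as $\sigma\to\infty$. By (7), taking $\mu_0$ large gives $\mathbb E|f(J)-a(J)|\le(2\kappa+\xi)\sigma^2$. Also
$$a(\mu)\ge f(\mu)-\sigma^2\ge(k-4Q-1)\sigma^2\ge s.$$

It remains to check $f\le2a$. Outside the interpolation interval, concavity gives $a\ge f\ge0$. Inside it, $f-a\le\sigma^2$ and $f\ge(k-4Q)(\sigma^2-\sigma)\ge2\sigma^2$. Thus $f\le2a$ everywhere. ∎

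### A.5. Proof of Lemma 6

We first record consequences of Fact 1 that are used in all three remaining proofs. For $\eta\le\varepsilon$, each item has

- at least $(\frac12+\varepsilon)D$ clean links,
- at most $(\frac12-\varepsilon)D$ corrupted links,
- at most $(\frac12-\varepsilon)D$ original links that were deleted or relabeled, and
- at most $2D$ observed links in total.

By Fact 1(c), every $U\subseteq V$ satisfies
$$\sum_u\Big((A^*\mathbf 1_U)_u-\frac{D|U|}n\Big)^2\le\eta^2D^2|U|.\tag{14}$$

Each round of Step 2 multiplies the largest list size by at most $2D/(\varepsilon^2D/2)=4/\varepsilon^2$. Hence $|L_2(u)|\le q$.

Let $T$ be the set on which $\hat\theta-\theta^*$ is largest, and shift $\theta^*$ so that $\hat\theta=\theta^*$ on $T$. By Lemma 1, at least as many corrupted links as clean links leave $T$. Fact 1(c) gives $\mathbf 1_T^\top A^*\mathbf 1_T\le(|T|/n+\eta)D|T|$. Therefore
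$$\big(\tfrac12+\varepsilon\big)D|T|-\Big(\frac{|T|}n+\eta\Big)D|T|\le\big(\tfrac12-\varepsilon\big)D|T|,$$
and so $|T|\ge\varepsilon n$.

Let $N$ be the set of items with at least $\varepsilon^2D/2$ clean links to $T$. Each $u\in N$ has $\theta^*_u\in L_1(u)$. Counting the clean links at $T$ by their other endpoint gives
$$\big(\tfrac12+\varepsilon\big)D|T|\le\frac{\varepsilon^2Dn}2+\frac{D|N||T|}n+\eta Dn.$$
For $\eta\le\varepsilon^2/2$, this implies $|N|\ge n/2$.

By (14), all but $4\eta^2n/\varepsilon^2$ items have at least $(\frac12-\frac\varepsilon2)D$ original links to $N$. At least $\varepsilon D/2$ of these links are clean, so these items have $\theta^*_u\in L_2(u)$. ∎

### A.6. Proof of Lemma 7

Let $(\omega,K,Y)$ be the computed solution. Raise the weight of every clean link to $1$, and replace $(K,Y)$ by $(K+1,Y+A^*)$. By Fact 1(c), the result is feasible. The objective changes by $\sum_{l\text{ clean}}(1-\omega_l)-\alpha nD$, and this change is at most $\alpha nD$. This proves the first claim. Comparison with the zero solution, together with $\sum_l\omega_l\le nD$, gives $K\le2/\alpha$.

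Fix $M=M^{ab}$. Entrywise, $0\le M\le Y/D$. Its row and column sums are at most $2$, so $\|M\|\le2$.

Suppose $M$ has $r\ge1$ singular values that are at least $\tau$. Let $g_u,h_v\in\mathbb R^r$ be the rows of the matrices of corresponding left and right singular vectors. Then $\sum_u|g_u|^2=\sum_v|h_v|^2=r$. Put $G_u=g_ug_u^\top/|g_u|$ and $H_v=h_vh_v^\top/|h_v|$, taking these to be zero for zero rows. The Frobenius products $\langle G_u,H_v\rangle$ are nonnegative. By Cauchy–Schwarz,
$$(r\tau)^2\le\Big(\sum_{u,v}M_{uv}\langle g_u,h_v\rangle\Big)^2\le\Big(\sum_{u,v}M_{uv}|g_u||h_v|\Big)\Big(\sum_{u,v}M_{uv}\langle G_u,H_v\rangle\Big).$$
The first factor is at most $2r$. The second is at most
$$\frac1D\sum_{u,v}Y_{uv}\langle G_u,H_v\rangle\le\frac Kn\Big\|\sum_uG_u\Big\|_F\Big\|\sum_vH_v\Big\|_F+K\eta r.$$
Moreover,
$$\Big\|\sum_uG_u\Big\|_F^2\le\sum_{u,u'}|\langle g_u,g_{u'}\rangle|\le n\Big(\sum_{u,u'}\langle g_u,g_{u'}\rangle^2\Big)^{1/2}=n\sqrt r,$$
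and the same bound holds for the $H_v$. It follows that $\tau^2\le2K(r^{-1/2}+\eta)$. For $\eta\le\alpha\tau^2/8$, this gives $r\le r_0:=\lceil64/(\alpha^2\tau^4)\rceil$.

We can therefore compute, in polynomial time, a matrix $M'$ of rank at most $r_0$ with $\|M-M'\|\le2\tau$. Let $\mathcal N^{ab}$ be a $\tau\sqrt n$-net of the ball of radius $3\sqrt n$ in the column space of $M'$. This set has the property required in Step 4, and its size depends only on $r_0$ and $\tau$. ∎

### A.7. Proof of Lemma 8

**A nearly correct candidate.** Let $\chi^b$ be the indicator vector of $\{v:x_{v,b}=\theta^*_v\}$, and put $\beta^a=\sum_bM^{ab}\chi^b$.

If $x_{u,a}\ne\theta^*_u$, only corrupted links contribute to $\beta^a_u$, so $\beta^a_u\le\frac12-\varepsilon$.

If $x_{u,a}=\theta^*_u$, then $\beta^a_u\ge\frac12+\varepsilon-\delta_u$. Here $D\delta_u$ is the weight removed from the clean links at $u$, plus the number of links from $u$ to items whose list misses their true value. By Lemmas 6 and 7, for small $\eta$,
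$$\sum_u\delta_u\le4\alpha n+8\eta^2n/\varepsilon^2\le5\alpha n.$$
So at most $5\alpha n/\varepsilon=\varepsilon n/4$ items have $\delta_u>\varepsilon$.

For one of the choices in Step 4, we have $\|\sum_b\zeta^{ab}-\beta^a\|_2\le3q\tau\sqrt n$ for every $a$. For this choice, at most $36q^3\tau^2n/\varepsilon^2=\varepsilon n/8$ items have an error of $\varepsilon/2$ or more for some $a$. For small $\eta$, at most $\varepsilon n/8$ lists miss the true value.

At every remaining item, the true value scores more than $\frac12-\frac\varepsilon2$ and every other value scores less. This candidate is therefore wrong on a set $W$ with $|W|\le\varepsilon n/2$.

**Correction.** Suppose $(A^*\mathbf 1_W)_u<\varepsilon D$. Then more than $D/2$ links propose $\theta^*_u$ to $u$, and fewer than $D/2$ propose anything else. So $u$ is correct after the round.

Every item that is wrong after the round thus satisfies $(A^*\mathbf 1_W)_u-D|W|/n\ge\varepsilon D/2$. By (14), there are at most $4\eta^2|W|/\varepsilon^2\le|W|/2$ such items. After $\lceil\log_2n\rceil$ rounds, none remain. ∎
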